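# The Price of Persistent Noise in Sequential Information Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed noise channel, tests that may be repeated cost only a logarithmic factor more than noise-free tests. We determine for which channels a polylogarithmic overhead remains possible when the noise is persistent. We assume a known prior on $n$ hypotheses and a pool of $m$ conditionally independent tests with finitely many outcomes. The goal is to collect all but $\delta$ of the information in the pool.

We first show that a one-pass greedy policy is within a factor $1+\ln m$, plus one test, of the optimal cost on random sub-pools, where the optimum is held to a polynomially smaller tolerance. The factor depends neither on $n$ nor on the noise. We then classify all finite channels with distinct rows. Relative to the noise-free cost on random sub-pools, the overhead is polylogarithmic on every pool if and only if each input of the channel has an output that no other input can produce. Binary symmetric noise can nearly square the cost, whatever the policy. In the worst case over pools of star number $s$, the cost is $\tilde\Theta(s)$ if the rows of the channel are in convex position, and $\tilde\Theta(s^2)$ otherwise.

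**Keywords:** Active learning, Information theory, Persistent noise

## 1. Introduction

In Bayesian experimental design and active learning, one chooses tests from a pool in order to learn about a hidden hypothesis $Y$. If a noisy test returns a fresh outcome each time it is run, the noise is easy to remove: repeat the test a logarithmic number of times and proceed as in the noise-free case (Kääriäinen, 2006). Often this cannot be done. An annotator gives the same wrong answer twice, or a specimen is used up by the first measurement. Such noise is called *persistent*.

Chen, Hassani, Karbasi and Krause (2015) analyzed greedy information maximization under persistent noise. They showed that always running the most informative test nearly matches any policy, if the budget is enlarged by a factor of roughly $(\log n)/S$. Here $S$ measures how well the noise channel separates two inputs.

Their result leaves two basic questions. First, $\log n$ plays the role of a dimension, and can be as large as the size of the pool. Does a greedy use of mutual information admit a guarantee that does not depend on it? Second, their theorem compares two policies that both face persistent noise. How much does persistence itself cost, and when can other tests do the work of repetition?

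**Our contribution.** We answer both questions for the task of collecting nearly all of the information in a pool, with a known prior and conditionally independent tests.

Our policy visits the tests in random order. It runs a test if its information gain exceeds a threshold, and imputes the outcome otherwise. Under arbitrary noise, its cost is at most about $\ln m$ times the optimal cost on a random sub-pool, measured at a polynomially smaller tolerance (Theorem 4).

We then determine when persistence is expensive, both pool by pool (Theorem 5) and in the worst case over pools of a given star number (Theorem 6). The same greedy policy attains all of the upper bounds, and the lower bounds hold for every policy. The answer is not a function of $S$. The three channels below all have $S=1/4$, and $K^{\det}$ denotes the noise-free cost on random sub-pools.

| Channel | Pool by pool | Worst case at star number $s$ |
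|---|---|---|
| A bit is erased with probability $1/2$ | $\tilde O(1+K^{\det})$ | $\tilde\Theta(s)$ |
| A bit is flipped with probability $1/4$ | can be nearly $(K^{\det})^2$ | $\tilde\Theta(s)$ |
| "Yes" and "no" are exact, "unsure" is a coin toss | polynomial overhead on some pools | $\tilde\Theta(s^2)$ |

## 2. Related Work

**Competitive guarantees under noise.** The guarantee of Chen et al. (2015) was followed by results for equivalence class determination (Chen et al., 2017), decision trees with coin-toss outcomes (Jia et al., 2019), and sequential testing with repeatable actions (Gan et al., 2021). These works compare with the optimum on the full pool, and their factors grow at least as $\log n$. We use a different benchmark, and our factor is independent of $n$.

**Label complexity.** Without noise, our policy reduces to the algorithm of Cohn et al. (1994) when the threshold is small. Wiener et al. (2015) characterized the cost of that algorithm by a compression parameter. With noise, disagreement-based bounds multiply a disagreement coefficient by the VC dimension or by $\log n$ (Hanneke, 2007). Theorem 5(a) adapts that argument. Theorem 5(d) shows that the extra factor is a real gap between noisy and noise-free testing on the same pool.

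Hanneke and Yang (2015) introduced the star number and obtained nearly linear bounds in it for binary labels with bounded noise. They imitate repeated queries using an unlimited supply of unlabeled points. A fixed pool does not offer this, and Theorem 6 shows that the linear bound can fail once there are three labels.

**Techniques from elsewhere.** Our leave-one-out argument is related to the sampling lemma of Gärtner and Welzl (2001) and to area theorems in coding (Méasson et al., 2009). Imputed labels were used in active learning by Dasgupta et al. (2007). The entropy bound in Lemma 10 is due, up to logarithms, to Brakensiek and Guruswami (2025), who derived it by the method of Gilmer (2022). We include a short direct proof. Convex position of the rows also appears, as non-redundancy, in the study of commitment over noisy channels (Winter et al., 2003).

## 3. Preliminaries

### 3.1. Basic Model

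The hypothesis $Y$ takes $n$ values and has a known prior $\mu$ of full support. A *pool* $V$ is a list of $m$ tests. Test $e$ has an outcome $X_e$ in a finite set $\mathcal X$ with $|\mathcal X|\ge2$. The outcomes are independent given $Y$, have known conditional laws, and are drawn only once. We call this the *general model*.

In the *channel model*, each test has a label $D_e=D_e(Y)$ in a set $\mathcal D$ of size $r\ge2$, and $X_e$ has law $W_{D_e}$. The distributions $W_d$ are the rows of the channel $W$. We assume throughout that they are distinct.

Information is measured in nats. The *gain* of an unrun test after observations $\psi$ is $g(e\mid\psi)=\mathbb I(X_e;Y\mid\psi)$, computed under the posterior given the observed values.

### 3.2. Policies

A policy $\pi$ runs tests adaptively, may randomize, and decides when to stop. Its transcript $\psi$ includes its random choices. Let $c(\pi)$ be the expected number of tests it runs. Its *residual* is the information that it leaves in the pool:
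$$R(\pi)=\mathbb I(Y;X_V)-\mathbb I(Y;\psi).$$
Let $e_1,\dots,e_m$ be a uniformly random ordering of $V$, let $V_t=\{e_1,\dots,e_t\}$, and let $H_m=\sum_{t\le m}1/t\le1+\ln m$.

**Definition 1 (Costs).** *For $\tau>0$, let*
$$C_\tau(V)=\min_\pi\Big\{c(\pi)+\frac{R(\pi)}\tau\Big\},\qquad K_\tau(V)=\frac1{H_m}\sum_{t=1}^m\frac{\mathbb E\,C_\tau(V_t)}t .$$
*In the channel model, $C^{\det}(V)$ is the least expected number of noise-free tests that determine all labels in $V$ with certainty. We define $K^{\det}(V)$ from $C^{\det}$ by the same average.*

The minimization in $C_\tau$ is sequential information maximization with a price of $\tau$ per test. The quantity $K_\tau$ is the average optimal cost of a random sub-pool of log-uniform size.

The *threshold greedy policy* $\pi_\tau$ keeps a belief about $Y$, initially $\mu$. For $t=1,\dots,m$, it does the following.

1. Compute the gain of $e_t$ under the belief.
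2. If the gain exceeds $\tau$, run $e_t$ and set $\tilde X_t=X_{e_t}$. Otherwise draw $\tilde X_t$ from the predictive law of $X_{e_t}$ under the belief.
3. Update the belief by Bayes' rule as if $\tilde X_t$ had been observed.

If an outcome has probability zero under the belief, the policy stops and fills in the remaining entries arbitrarily. Each step takes $O(n|\mathcal X|)$ operations.

### 3.3. Parameters of the Channel and the Pool

Let $\mathrm{Hel}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. For a distribution $\lambda$ on labels, write $W_\lambda=\sum_d\lambda_dW_d$. An output is *private* to $d$ if it has probability zero under every other label.

**Definition 2 (Three kinds of separation).**
$$\sigma=\min_{d\ne d'}\mathrm{Hel}(W_d,W_{d'}),\qquad \kappa=\min_d\ \min_{\lambda:\,\lambda_d=0}\mathrm{Hel}(W_d,W_\lambda),$$
$$\gamma=\min_d W_d(\text{outputs private to }d).$$

The separability $S$ of Chen et al. (2015) is the least squared total variation distance between two rows. We have $\sigma\ge S/2>0$ and $\kappa\le\sigma$. The rows are in convex position, meaning that none is a mixture of the others, exactly when $\kappa>0$. Also, $\gamma>0$ implies $\kappa>0$.

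**Definition 3 (Star number).** *A set $T\subseteq V$ is a star if there are labels $(c_e)_{e\in T}$ such that, for every $e\in T$, some hypothesis differs from these labels at $e$ and nowhere else in $T$. The star number of $V$ is the largest size of a star.*

For binary labels this is within one of the star number of Hanneke and Yang (2015).

## 4. Main Results

Throughout, fix $\delta\in(0,1]$ and set
$$\tau=\Big(\frac{\delta}{4m\log_2|\mathcal X|}\Big)^4.\tag{1}$$
The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\ln(mr|\mathcal X|/\delta)$. It hides no dependence on $n$.

**Theorem 4 (Greedy under arbitrary noise).** *In the general model,*
$$R(\pi_\tau)\le\delta\qquad\text{and}\qquad c(\pi_\tau)\le1+H_m\,K_\tau(V).$$

For example, consider a family of pools that is closed under deleting tests. Suppose that each has a policy with $k$ expected tests and residual at most $\tau$. Then the greedy policy uses at most $1+(k+1)H_m$ expected tests on every pool of the family.

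The factor $H_m$ is exact for this policy. Let $Y$ be a uniform string of $m$ bits, and let test $j$ reveal the first $j$ of them. Then $K_\tau=1$, and the policy runs $H_m$ tests on average.

The next two theorems concern the channel model. As a baseline, suppose that tests could be repeated. Scan the pool in random order, and repeat each test whose label is not yet implied $O(\ln(mr/\delta)/\sigma)$ times. By (5) below, this finds all labels with probability $1-\delta$ at cost $\tilde O(1+\min\{K^{\det},s\}/\sigma)$, where $s$ is the star number.

**Theorem 5 (The price of persistence, pool by pool).**

*(a) For every channel, pool and prior, with $\ell=\ln n+2\ln(m(2+\ln r)/\tau)$,*
$$c(\pi_\tau)\le2+6\ell H_mK^{\det}(V)/\sigma .$$

*(b) If $\gamma>0$, then for every pool and prior, $c(\pi_\tau)\le1+H_mK^{\det}(V)/\gamma$.*

*(c) If $\gamma=0$, then for every integer $u\ge3$ there are a prior and a pool with $m=O(u^4)$ and $K^{\det}=O(u^3)$ on which every policy with $c(\pi)\le u^4/10$ has $R(\pi)\ge\sigma/80$. The implied constants depend only on $W$.*

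*(d) Let $W$ flip a bit with probability $\epsilon\in(0,1/2)$, so that $S=(1-2\epsilon)^2$. Let $k\ge64$ be a power of two with $m=\lfloor\epsilon(1-\epsilon)k^2/S\rfloor\ge1$. There is a pool of $m$ tests, with a uniform prior, $\log_2n=16(k-1)$ and $K^{\det}\le72k\log_2k$, on which every policy with $c(\pi)\le m/4$ has $R(\pi)\ge\epsilon(1-\epsilon)k/64$.*

By (b) and (c), a fixed channel has polylogarithmic overhead on all pools exactly when $\gamma>0$. In (d) the overhead is of order at least $\epsilon\ln n/(S\ln\ln n)$. So for $\epsilon$ bounded away from zero, the product $(\ln n)/S$ in (a) is necessary up to logarithmic factors. A policy that spends less misses a constant fraction of the entropy of $Y$.

**Theorem 6 (The price of persistence in the worst case).**

*(a) For every channel, every prior and every pool of star number at most $s$,*
$$c(\pi_\tau)=\tilde O\Big(\frac{s}{\kappa+\sigma/s}\Big).$$

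*(b) For every channel and $s\ge8$, there are a prior and a pool of $s$ tests on which every policy with $c(\pi)\le s/8$ has $R(\pi)\ge\sigma/64$.*

*(c) If $\kappa=0$ and $u\ge2$, there are a prior and a pool of $u^2$ tests, with star number at most $2u$, on which every policy with $c(\pi)\le u^2/2$ has $R(\pi)\ge\sigma u/2$.*

Hence, for a fixed channel and $\delta<\sigma/64$, the worst-case cost is $\tilde\Theta(s)$ if the rows are in convex position and $\tilde\Theta(s^2)$ otherwise. The policy $\pi_\tau$ attains both rates without knowing $s$.

**Discussion.** Theorem 4 does not subsume the theorem of Chen et al. (2015). They treat every budget and compare with the optimum on the full pool. We collect nearly all of the information, and compare with random sub-pools at the tolerance (1).

Theorem 4 also fails for the rule that always runs the most informative test. Appendix C gives a noise-free pool with $K_\tau\le6k$ on which that rule needs $\Omega(k^2)$ tests.

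Finally, the exponent $4/3$ in Theorem 5(c) suffices for the dichotomy. We do not determine the best exponent for each channel with $\gamma=0$.

## 5. Proofs

This section proves the upper bounds. The lower bounds are in Appendix B. Both rest on the following lemma, which charges each unrun test the gain it would have if all other outcomes were known.

**Lemma 7.** *In the general model, every policy on $V$ satisfies*
$$R(\pi)\ge\sum_{e\in V}\mathbb E\big[\mathbb 1\{e\text{ is not run}\}\;g(e\mid X_{V\setminus e})\big].$$

**Proof.** Fix the random choices of $\pi$, and condition on a transcript $\psi$ with unrun set $A$. This is the same as conditioning on the observed values of $X_{V\setminus A}$. For $e\in A$ and $B\subseteq A\setminus e$, conditional independence gives
$$\mathbb I(Y;X_e\mid X_B,\psi)=\mathbb H(X_e\mid X_B,\psi)-\mathbb H(X_e\mid Y,\psi),$$
which is nonincreasing in $B$. By the chain rule,
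$$\mathbb I(Y;X_A\mid\psi)\ge\sum_{e\in A}\mathbb I(Y;X_e\mid X_{A\setminus e},\psi)=\sum_{e\in A}\mathbb E\big[g(e\mid X_{V\setminus e})\mid\psi\big].$$
The left side averages to $R(\pi)$. ■

We will also use Fano's inequality with the bound $h_2(v)\le2\sqrt v$ on the binary entropy. In particular, a label whose likeliest value has probability at least $1-v$ has entropy at most
$$(2+\ln r)\sqrt v.\tag{2}$$

### 5.1. Proof of Theorem 4

Consider an observer who sees every outcome, in the random order. Define
$$G_t=g(e_t\mid X_{V_{t-1}}),\qquad a_t=\mathbb E\min\{1,G_t/\tau\},\qquad\Lambda=\sum_{t=1}^ma_t .$$

**Lemma 8.** *With $\tau$ as in (1), $c(\pi_\tau)\le1+\Lambda$ and $R(\pi_\tau)\le\delta$.*

**Proof.** Write $X=(X_{e_1},\dots,X_{e_m})$. Let $P$ be the joint law of the order, $Y$ and $X$. Let $Q$ be the joint law of the order, $Y$ and $\tilde X$.

Fix an order and a pair $(y,x)$ of positive $P$-probability. Along $x$, the belief of the policy is the posterior given $x_{<t}$, so it runs $e_t$ exactly when $G_t>\tau$. Step $t$ contributes the factor $P(x_t\mid y)$ to $Q(y,x)$ if $G_t>\tau$, and the factor $P(x_t\mid x_{<t})$ otherwise. Therefore
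$$D_{\rm KL}(P\|Q)=\sum_t\mathbb E_P\Big[\mathbb 1\{G_t\le\tau\}\ln\frac{P(X_t\mid Y)}{P(X_t\mid X_{<t})}\Big]=\sum_t\mathbb E\big[G_t\mathbb 1\{G_t\le\tau\}\big]\le m\tau .$$
By Pinsker's inequality, $\eta=|P-Q|_{\rm TV}\le\sqrt{m\tau}$. With (1), this gives $\eta m\log_2|\mathcal X|\le\delta/16$ and $\sqrt\eta\le\delta/4$.

The number of tests run is a function of the order and $\tilde X$, with values in $[0,m]$. Its mean under $P$ is $\sum_t\Pr(G_t>\tau)\le\Lambda$. So $c(\pi_\tau)\le\Lambda+m\eta\le\Lambda+1$.

The order and $Y$ have the same joint law under $P$ and $Q$. We can thus couple the two laws so that these agree and $\Pr(X\ne\tilde X)=\eta$. With all quantities conditioned on the order, Fano's inequality gives
$$\mathbb I(Y;X)-\mathbb I(Y;\tilde X)\le\mathbb H(X\mid\tilde X)\le2\sqrt\eta+\eta m\ln|\mathcal X|\le\delta .$$
Since $\tilde X$ is a function of the transcript, $R(\pi_\tau)\le\delta$. ■

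Now apply Lemma 7 to the pool $V_t$. In $c(\pi)+R(\pi)/\tau$, a test is charged $1$ if it is run, and $g(e\mid X_{V_t\setminus e})/\tau$ if it is not. Each of the $t$ tests is equally likely to be last in the order, so
$$\mathbb E\,C_\tau(V_t)\ge\mathbb E\sum_{e\in V_t}\min\{1,g(e\mid X_{V_t\setminus e})/\tau\}=t\,a_t.\tag{3}$$
Hence $\Lambda\le H_mK_\tau(V)$, and Lemma 8 completes the proof. ■

### 5.2. Proof of Theorem 5(a) and (b)

We use Maclaurin's inequality: for nonnegative numbers $(w_e)_{e\in V}$ with mean $\bar w$,
$$\mathbb E\prod_{e\in V_t}w_e\le\bar w^{\,t}.\tag{4}$$

Let $b_t$ be the probability that the label of $e_t$ is not implied by the labels on $V_{t-1}$. Consider the tests in $V_t$ whose labels are not implied by the other labels in $V_t$. Their expected number is $tb_t$. Every noise-free policy that determines all labels must run them, and they form a star centered at the true labels. Thus
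$$\sum_tb_t\le H_m\min\{K^{\det}(V),s\}.\tag{5}$$
By Lemma 8, it remains to compare $\sum_ta_t$ with $\sum_tb_t$.

**Part (b).** Suppose that the outcome of a test is private to its label $d$. Mark the test with probability $\gamma/W_d(\text{outputs private to }d)$. The marks are then independent Bernoulli($\gamma$) variables, independent of $Y$ and of the order. The outcome of a marked test reveals its label. So $G_t=0$ whenever the labels of the marked tests in $V_{t-1}$ imply the label of $e_t$. It follows that
$$a_t\le\sum_j\Pr\big(\mathrm{Bin}(t-1,\gamma)=j\big)\,b_{j+1}.$$
For each $j$, the sum of these binomial probabilities over $t$ is at most $1/\gamma$, the expected time that the count spends at $j$. Hence $\Lambda\le\sum_tb_t/\gamma$.

**Part (a).** Let $\rho(y,y')$ be the fraction of tests in $V$ on which $y$ and $y'$ have different labels. Fix $N\in\{1,\dots,m-1\}$, and put $\varrho=\ell/(\sigma N)$ and $j=\lfloor\sigma N/(2\ell)\rfloor$. Let $U(y)$ be the set of tests on which $y$ differs from some $y'$ with $\rho(y,y')\le\varrho$.

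*Step 1.* Suppose that $e_{j+1}\in U(Y)$, with witness $y'$. By a union bound, $y'$ agrees with $Y$ on $V_j$ with conditional probability at least $1-j\varrho\ge1/2$. In that case the label of $e_{j+1}$ is not implied. So a uniformly random test lies in $U(Y)$ with probability at most $2b_{j+1}$.

*Step 2.* Let $Y'$ be a fresh sample from the posterior given $X_{V_N}$. The probability of an outcome vector $x$ is at least the geometric mean of $\Pr(y,x)$ and $\Pr(y',x)$. Using this and (4),
$$\Pr(Y=y,Y'=y')\le\mathbb E\sum_x\sqrt{\Pr(y,x)\Pr(y',x)}\le\sqrt{\mu(y)\mu(y')}\,\big(1-\sigma\rho(y,y')\big)^N .$$
Summing over pairs gives $\Pr(\rho(Y,Y')>\varrho)\le ne^{-\ell}$.

*Step 3.* Let $e=e_{N+1}$, and let $1-v$ be the largest posterior probability of a label of $e$. Given $Y$, $e$ and the observations, $D_e(Y')\ne D_e(Y)$ with probability at least $v$. If $e\notin U(Y)$, this event forces $\rho(Y,Y')>\varrho$. Hence $\mathbb E[v\,\mathbb 1\{e\notin U(Y)\}]\le ne^{-\ell}$. The gain of $e$ is at most the entropy of its label, so (2) and Jensen's inequality give
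$$a_{N+1}\le2b_{j+1}+(2+\ln r)\sqrt{ne^{-\ell}}/\tau=2b_{j+1}+1/m .$$

This also holds for $N=j=0$, since $a_1\le b_1$. Each value of $j$ arises from at most $\lceil2\ell/\sigma\rceil\le3\ell/\sigma$ values of $N$. Therefore $\Lambda\le1+(6\ell/\sigma)\sum_tb_t$. ■

### 5.3. Proof of Theorem 6(a)

The idea is to separate two kinds of uncertainty: *where* the labels differ from our best guesses, and *what* they are at those places. The first has little entropy, and $\kappa$ governs how fast it is learned. The second can have about $s$ times more entropy, and $\sigma$ governs how fast it is learned. The following two lemmas are proved in Appendix A.

**Lemma 9.** *Let $e$ be an unrun test and $d$ a label with $\beta=\Pr(D_e\ne d\mid\psi)\le1/2$. Then*
$$g(e\mid\psi)=\mathbb I(X_e;D_e\mid\psi)\ge\sigma\beta,\qquad\mathbb I(X_e;\mathbb 1\{D_e\ne d\}\mid\psi)\ge\kappa\beta .$$
*For any unrun test, if no label has posterior probability at least $3/4$, then its gain is at least $\sigma/4$.*

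**Lemma 10.** *Let $V$ have star number at most $s$, and let $U\subseteq V$. Fix labels $(c_e)_{e\in U}$ and let $B=\{e\in U:D_e\ne c_e\}$. Under any distribution of $Y$, we have $\mathbb H(D_V)\le s\ln(mr^2)$. If $\Pr(e\in B)\le q\le1/4$ for all $e\in U$, then*
$$\mathbb H(B)\le16sq\ln(m+1)\log_2(1/q),\qquad\mathbb H(D_U)\le\mathbb H(B)+s^2q\ln(mr^2).$$

Put $\Gamma=\kappa+\sigma/s\le2\sigma$, $L=\ln(4mr/\tau)$ and $\xi=(\tau/(4mr))^2$. We show that every pool with at most $m$ tests and star number at most $s$ has $C_\tau=O(sL^4/\Gamma)$. This applies to all sub-pools of $V$, so Theorem 4 then gives the claim.

**Step 1: An auxiliary policy.** Initially all tests are *open*. While open tests remain, perform the following round.

1. As long as some open test has no label of posterior probability at least $3/4$, run it.
2. Call the remaining open tests *active*. Fix the likeliest label $c_e$ of each for the rest of the round. Write $\beta_e=\Pr(D_e\ne c_e\mid\psi)$ for the current transcript $\psi$.
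3. For $q=1/4,1/8,\dots$, as long as $q>\xi$, perform a *phase*. While some active test has $\beta_e>q/2$, run it if $\beta_e\le1/2$, and otherwise postpone it. In both cases it ceases to be active.
4. Drop the tests that are still active. The postponed tests are the open tests of the next round.

At the start of phase $q$, every active test has $\beta_e\le q$.

**Step 2: The residual.** A test has $\beta_e\le\xi$ when it is dropped, and later observations do not increase the expected entropy of its label. The residual is at most the expected sum of the final entropies of the dropped labels. By (2), it is at most $m(2+\ln r)\sqrt\xi\le\tau$.

**Step 3: The cost.** By the chain rule, the expected sum of the one-step gains about any fixed function of $Y$ is at most the entropy of that function. Each test run in item 1 gains at least $\sigma/4$ about $D_V$. Over all rounds, item 1 therefore costs at most $4s\ln(mr^2)/\sigma=O(sL/\Gamma)$.

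Now condition on the transcript at the start of phase $q$. Let $U$ be the active set at that time, and let $B$ be as in Lemma 10. By Lemma 9, each test run in this phase satisfies
$$\mathbb I(X_e;B\mid\psi)+\tfrac1s\,\mathbb I(X_e;D_U\mid\psi)\ge q\Gamma/2 .$$
By Lemma 10, $\mathbb H(B)+\mathbb H(D_U)/s=O(sqL^2)$ at the start of the phase. The factors of $q$ cancel, so the phase costs $O(sL^2/\Gamma)$ in expectation. A round has $O(L)$ phases.

Within a round, $\beta_e$ is a nonnegative martingale that starts at or below $1/4$. So $e$ is postponed with probability at most $1/2$. More than $i$ rounds occur with probability at most $m2^{-i}$, and the expected number of rounds is $O(L)$. The total expected cost is $O(sL^4/\Gamma)$. ■

## Appendix A. Supplemental Proofs

**Proof of Lemma 9.** Let $Z$ have law $p$, and let $X$ have law $Q_z$ given $Z=z$, with marginal $Q$. We use the inequality $D_{\rm KL}(Q_z\|Q)\ge\|\sqrt{Q_z}-\sqrt Q\|_2^2$, and the fact that the mean minimizes expected squared distance. These give
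$$\mathbb I(Z;X)\ge\sum_zp_z\big\|\sqrt{Q_z}-\sqrt Q\big\|_2^2\ge\sum_{z,z'}p_zp_{z'}\,\mathrm{Hel}(Q_z,Q_{z'}).$$
For $Z=D_e$, the right side is at least $2\beta(1-\beta)\sigma\ge\beta\sigma$. It is also at least $\sigma(1-\max_zp_z)$. For $Z=\mathbb 1\{D_e\ne d\}$, the two conditional laws are $W_d$ and a mixture of the other rows. The right side is then at least $2\beta(1-\beta)\kappa\ge\beta\kappa$. ■

**Proof of Lemma 10.** A Natarajan-shattered set is a star, so the label vectors have Natarajan dimension at most $s$. By Natarajan's lemma (Natarajan, 1989), there are at most $(mr^2)^s$ of them. This proves the bound on $\mathbb H(D_V)$.

Let $\mathcal F$ be the family of possible sets $B$. Take an inclusion-minimal set $T$ that meets every nonempty member of $\mathcal F$. By minimality, each $e\in T$ has a member that meets $T$ only in $e$. So $T$ is a star, and $\Pr(B\ne\emptyset)\le sq$. Since $D_U$ is known when $B=\emptyset$, we get $\mathbb H(D_U\mid B)\le sq\cdot s\ln(mr^2)$.

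It remains to bound $\mathbb H(B)$. Let $B_1,\dots,B_t$ be independent copies of $B$, where $t=\lfloor1/(2q)\rfloor\ge\max\{2,1/(4q)\}$. Define $Z(e)=0$ if $e$ lies in no copy, $Z(e)=j$ if it lies only in $B_j$, and $Z(e)=*$ otherwise.

Let $A_j=U\setminus\bigcup_{i\ne j}B_i$. This set is independent of $B_j$, and contains each element with probability at least $1/2$. Moreover, $Z$ determines $A_j=\{Z\in\{0,j\}\}$ and $B_j\cap A_j=\{Z=j\}$. By independence of the copies and Shearer's inequality,
$$\mathbb H(Z)\ge\sum_j\mathbb I(B_j;Z)\ge\sum_j\mathbb H(B_j\cap A_j\mid A_j)\ge t\,\mathbb H(B)/2 .$$

Now give the copies distinct binary names of length $w=\lceil\log_2t\rceil\le\log_2(1/q)$. For each position and each bit value, form the union of the copies whose names have that bit in that position. These $2w$ unions determine $Z$. An element of exactly one copy spells out its name, and an element of several copies lies in both unions at some position.

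A set shattered by unions of members of $\mathcal F$ is a star. So by the Sauer–Shelah lemma there are at most $(m+1)^s$ such unions. Thus $\mathbb H(Z)\le2ws\ln(m+1)$, and the claim follows. ■

## Appendix B. Examples Where Persistence Is Expensive

### B.1. The construction strategy

Suppose that the expected number of tests with $g(e\mid X_{V\setminus e})\ge\alpha$ is at least $M$. Then Lemma 7 gives
$$R(\pi)\ge\alpha\,(M-c(\pi)).\tag{6}$$
We therefore build pools in which a rare label at one test leaves almost no trace in the other outcomes.

**Lemma 11.** *Let $O$ be an observation, $\beta=\Pr(D_e\ne d\mid O)$, and $q=\mathbb E\beta>0$. Let $F$ be an event such that the laws of $O$ given $F$ and given $\{D_e\ne d\}$ are within total variation distance $\theta$. Then $\beta\in[q/4,1/2]$ with probability at least $\Pr(F)(3/4-\theta)-2q$.*

**Proof.** We have $\Pr(\beta<q/4\mid D_e\ne d)=\mathbb E[\beta\,\mathbb 1\{\beta<q/4\}]/q\le1/4$. Hence $\Pr(\beta\ge q/4\mid F)\ge3/4-\theta$. Finally, $\Pr(\beta>1/2)\le2q$ by Markov's inequality. ■

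In each application, $O$ consists of the other outcomes, together with the pool if it is random. On the event in Lemma 11, the gain of $e$ is at least $\sigma q/4$ by Lemma 9.

### B.2. Proof of Theorem 6(b) and (c)

For (b), take two labels $d\ne d'$. With probability $1/2$, all $s$ tests have label $d$. Call this event $F$. Otherwise a single uniformly chosen test has label $d'$ instead. Lemma 11 applies with $\theta=0$ and $q=1/(2s)$, and gives probability at least $3/8-1/s\ge1/4$. Apply (6) with $M=s/4$ and $\alpha=\sigma/(8s)$.

For (c), choose $d$ and $\lambda$ with $\lambda_d=0$ and $W_d=W_\lambda$. Take $u$ blocks of $u$ tests. A uniformly chosen block is *special*, and its labels are drawn independently from $\lambda$. All other labels equal $d$. The hypothesis is the resulting label vector.

Consider a star of size at least three. Each block contains at most one of its tests with $c_e=d$, because a hypothesis that differs from $d$ somewhere in a block differs from it throughout. Its tests with $c_e\ne d$ lie in a single block. Otherwise, the hypothesis belonging to a third test would have two special blocks. So the star number is at most $2u$.

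Whichever block is special, the outcomes are independent with law $W_d$. Hence $\Pr(D_e\ne d\mid X_{V\setminus e})=1/u$ for every test. By Lemma 9, we may apply (6) with $M=u^2$ and $\alpha=\sigma/u$. ■

### B.3. Proof of Theorem 5(c)

Let $d'$ be a label whose private outputs have probability zero, and let $\lambda$ be uniform on the other labels. Then $\chi=\chi^2(W_{d'}\|W_\lambda)$ is finite. Fix $d\ne d'$, and put $A=\lceil20\chi\rceil+1$ and $p=1/(Au)$.

The pool has $u$ groups of $Au^2$ *markers* and $u$ groups of $u^3$ *targets*. Draw an index $i\in[u]$ uniformly. Given $i$, the marker labels are independent, with law $(1-p)\lambda+p\,\delta_{d'}$ in group $i$ and law $\lambda$ elsewhere. Independently, with probability $1/2$ all targets have label $d$. Call this event $F$. Otherwise one uniformly chosen target of group $i$ has label $d'$ instead. The hypothesis records all of these choices.

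**Without noise.** On $V_t$, run all markers. If one has label $d'$, then $i$ is known, and we run the targets of group $i$. Otherwise we run all of $V_t$. By (4), the latter case has probability at most $(1-u/m)^t$. The expected cost is at most
$$Au^3+u^3+te^{-tu/m}\le Au^3+u^3+m/u=O(u^3).$$

**With noise.** Fix a target $e$. Let $P_0$ be the product law of $X_{V\setminus e}$ in which markers have law $W_\lambda$ and targets have law $W_d$. Condition on $i$ and on either $F$ or $\{D_e\ne d\}$. The resulting law differs from $P_0$ only in marker group $i$. Its $\chi^2$-divergence from $P_0$ is
$$(1+p^2\chi)^{Au^2}-1\le e^{1/20}-1 .$$
Total variation distance is at most half the square root of this divergence, and so is at most $1/8$. Lemma 11 thus applies with $\theta=1/4$ and $q=1/(2u^4)$, and gives probability at least $1/4-u^{-4}\ge1/5$. Apply (6) with $M=u^4/5$ and $\alpha=\sigma/(8u^4)$. ■

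### B.4. Proof of Theorem 5(d)

The hypothesis is a sequence of keys of doubling lengths. Without noise, learning one key doubles the rate at which the next can be learned. With noise, every key is too long to be detected from the signal that it controls.

Let $k=2^J$, $q=1/k$, and $n_j=2^{8\cdot2^j}$ for $j\in[J]$. Let $Y=(z_1,\dots,z_J)$ be uniform on $\prod_j[n_j]$, so that $\log_2n=16(k-1)$. Draw the $m$ tests independently. A test $e$ is described by independent fair bits $f_e(j,z)$ for $j\in[J]$ and $z\in[n_j]$. These bits are known to the policy. The label is
$$D_e(Y)=\prod_{j=1}^Jf_e(j,z_j).$$

**Step 1: Without noise.** Scan $V_t$ once, in $J$ stages. In stage $j$, the keys $z_1,\dots,z_{j-1}$ are known. Run a test only if $f_e(i,z_i)=1$ for all $i<j$, since otherwise its label is zero.

Each test that is run has label one with probability $2^{-(J-j+1)}$. Each label one rules out each wrong value of $z_j$ with probability $1/2$, independently. So $z_j$ is identified after at most $\log_2n_j+2\le9\cdot2^j$ ones in expectation, and the stage costs at most $18k$ tests. If the sub-pool ends first, all of its labels are already known. Averaging over the pool, $\mathbb E\,K^{\det}\le18k\log_2k$.

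**Step 2: With noise.** Fix a position $e$ in the pool. Let $O$ consist of the descriptions of all tests and the outcomes of all tests other than $e$. Let $P$ be its law, and $P_1$ its law given $D_e=1$. Under the reference law $P_0$, the descriptions are as above, and the outcomes are independent Bernoulli($p$) variables, independent of the descriptions. Here $p=\epsilon+(1-2\epsilon)q$.

Let $y$ and $y'$ agree exactly in the set of keys $I\subseteq[J]$. For a random test, $\mathbb E[D(y)D(y')]=q^22^{|I|}$. The product of the likelihood ratios of one test under $y$ and $y'$ therefore has $P_0$-mean
$$1+\frac{S}{p(1-p)}\,q^2\big(2^{|I|}-1\big)\le1+\frac{2^{|I|}-1}m .$$
Conditioning on $D_e=1$ multiplies the likelihood ratio under $y$ by $D_e(y)/q$. This contributes a further factor $2^{|I|}$. For independent uniform $y$ and $y'$, both $1+\chi^2(P\|P_0)$ and $1+\chi^2(P_1\|P_0)$ are thus at most
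$$\mathbb E\Big[2^{|I|}\exp\big(2^{|I|}-1\big)\Big]\le\prod_{j=1}^J\Big(1+\frac{2\exp(2^{j-1})}{n_j}\Big)<1.001 .$$
Here we used $2^{|I|}-1\le\sum_{j\in I}2^{j-1}$, and that the events $\{j\in I\}$ are independent with probabilities $1/n_j$. Hence $|P-P_1|_{\rm TV}\le\sqrt{0.001}<0.04$.

Apply Lemma 11 with $F$ the sure event. The gain of $e$ given all other outcomes is at least $\alpha=S/(8k)$, with probability at least $3/4-0.04-2/k\ge2/3$.

**Step 3: Fixing the pool.** Let $M(V)\le m$ be the expected number of tests with such a gain, given the pool. Since $\mathbb E\,M(V)\ge2m/3$, we have $M(V)\ge m/2$ with probability at least $1/3$. By Step 1, $K^{\det}>72k\log_2k$ with probability at most $1/4$. Some pool therefore has both $M(V)\ge m/2$ and $K^{\det}\le72k\log_2k$. On this pool, (6) shows that $c(\pi)\le m/4$ implies
$$R(\pi)\ge\frac{mS}{32k}\ge\frac{\epsilon(1-\epsilon)k}{64}.\qquad■$$

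## Appendix C. An Example Where the Most Informative Test Is the Wrong Choice

This noise-free example is in the spirit of the constructions of Chen et al. (2015) and Li et al. (2020). Let $k\ge4$, and let $Y=(i,z_1,\dots,z_k)$ be uniform on $[4k]\times[k]^k$. There are two kinds of tests.

- For $j,v\in[k]$, a *guess* returns $\mathbb 1\{z_j=v\}$. The pool has one copy of each guess.
- For $i'\in[4k]$ and $j\in[k]$, a *lookup* returns $z_j$ if $i=i'$, and $0$ otherwise. The pool has $k$ copies of each lookup.

On $V_t$, run one lookup for each $i'$ that is represented. If $i$ is found, run one copy of each available lookup $(i,j)$. Then run the guesses for those $j$ that have no lookup $(i,j)$ in $V_t$. A guess is run only if it precedes all $k$ copies of that lookup in the random order, which has probability $1/(k+1)$. Hence $K_\tau\le K^{\det}\le4k+k+k=6k$, and $\pi_\tau$ uses $O(k\ln k)$ tests in expectation.

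Now consider the rule that always runs the test of largest gain. As long as it has run only guesses, every lookup has gain at most
$$h_2\big(1/(4k)\big)+\frac{\ln k}{4k}\le\frac{1+\ln(4k^2)}{4k}<\frac{\ln k}k .$$
While some $z_j$ is unknown, some guess has gain at least $h_2(1/k)\ge(\ln k)/k$. So the rule finds every $z_j$ by guessing before it runs any lookup.

Independently for each $j$, this takes at least $k/2$ guesses with probability at least $1/2$. With probability at least $1/2$, the first $\lfloor k^2/4\rfloor$ tests therefore reveal nothing about $i$. The residual at that time is at least $\frac12\ln(4k)$.
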